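# A Sharp Two-Sided Comparison of Upper Bounds for the k-Regular Induced Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Dahl, Haufmann and Pinheiro ordered several upper bounds on the size of a $k$-regular induced subgraph. They conjectured that two of them, a binary quadratic program and a Lagrangian relaxation, are NP-hard to compute. We extend their comparison to all nonnegative multipliers and make it two-sided. In a graph with least eigenvalue $-\tau<0$, relaxing the binary program to the unit cube increases its value by a factor of at most $4\big(\frac{k+\tau}{2k+\tau}\big)^2$. This factor is best possible for every rational value of $k/\tau$. We also insert a semidefinite bound below the convex quadratic bound. For fixed $k\ge1$ it can be smaller by a factor linear in the number of vertices.

We prove the conjecture in a sharp form. For every fixed $k$, the binary quadratic program can be approximated within $4+\varepsilon$ in polynomial time, and is NP-hard to approximate within $4-\varepsilon$. For the Lagrangian relaxation with nonnegative multipliers we determine the corresponding threshold in terms of one eigenvalue.

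keywords: regular induced subgraphs; Lagrangian relaxation; quadratic programming; least eigenvalue; hardness of approximation

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and at least one edge. We write $N(u)$ for the neighborhood of $u$, $\alpha(G)$ for the independence number, $A$ for the adjacency matrix and $-\tau$ for its least eigenvalue, so that $\tau\ge1$. The all ones vector and matrix are $\hat e$ and $J$. For a vector $x\ge0$ we put $|x|=\hat e^Tx$. The optimal value of a problem $P$ is $V(P)$.

Given an integer $k\ge0$, the $k$-RIS problem asks for a largest vertex set inducing a $k$-regular subgraph. It is NP-hard for each $k$ [4]. Agra, Dahl, Haufmann and Pinheiro [1] use the formulation

$$
\begin{array}{lll}
(IP)&\max\ |x|&\\
(i)&\sum_{v\in N(u)}y_{uv}=kx_u&(u\in V),\\
(ii)&y_{uv}\le x_u,\quad y_{uv}\le x_v,\quad x_u+x_v\le1+y_{uv}&(uv\in E),\\
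(iii)&x\in\{0,1\}^V,\quad y\in\{0,1\}^E.&
\end{array}\tag{1}
$$

Constraints (ii) and (iii) force $y_{uv}=x_ux_v$. Dualizing (i) with multipliers $\lambda\in\mathbb R^n$ therefore gives the problem $(LRIP_\lambda)$ of maximizing

$$L_\lambda(x)=|x|+\sum_{u\in V}\lambda_ux_u\Big(k-\sum_{v\in N(u)}x_v\Big)\tag{2}$$

over $\{0,1\}^n$. The Lagrangian dual $(DLIP)$ minimizes $V(LRIP_\lambda)$ over $\lambda\in\mathbb R^n$. Two more bounds come from the concave function

$$f_k(x)=2|x|-\frac{x^T(A+\tau I)x}{k+\tau}.\tag{3}$$

Its maximum over $x\ge0$ is the bound $\upsilon_k(G)$ of Cardoso, Kamiński and Lozin [4], due to Luz [15] when $k=0$. Maximizing it over $\{0,1\}^n$ is the problem $(QIP)$. With $\lambda^*=\hat e/(k+\tau)$, Theorem 2.1 of [1] states that

$$V(IP)\le V(DLIP)\le V(LRIP_{\lambda^*})=V(QIP)\le\upsilon_k(G).\tag{4}$$

The size of the gaps in (4) is studied there by experiment, and $(QIP)$ and $(LRIP_\lambda)$ are conjectured to be NP-hard.

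For regular graphs of degree at least $k$, $\upsilon_k(G)$ is the Hoffman–Haemers bound [4, 10]. Further bounds were given by Cardoso and Rowlinson [5], by Luz [16] and, for strongly regular graphs, by Evans [6]. The survey [3] leaves open the recognition of graphs with $\alpha(G)=\upsilon_0(G)$. Kunisky and Yu [13] give evidence, conditional on a conjecture, that Hoffman's bound is hard to beat on random regular graphs. We know of no earlier converse to the last inequality of (4), and of no earlier proof of the conjecture of [1].

Our contributions are as follows.

(i) We extend (4) to every $\lambda\ge0$ and reverse its last step with an optimal factor (Theorem 2.2). We also show that, for each $k$,
$$\sup_G\frac{\upsilon_k(G)}{V(QIP)}=\max\Big\{4,\frac{(k+1)^2}{2k+1}\Big\}.$$

(ii) We place a semidefinite bound $\sigma_k(G)$ between $V(DLIP)$ and $\upsilon_k(G)$. It dominates the linear relaxation of (1) and the bound of [5]. For $k=1$ it is at most $2(\tau+1)V(IP)$.

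(iii) We prove the conjecture of [1] and find the approximation thresholds of $(QIP)$ and, for $\lambda\ge0$, of $(LRIP_\lambda)$ (Theorem 4.5).

(iv) For each fixed $k$ we show that it is NP-hard to decide whether $V(IP)=\upsilon_k(G)$, even with a gap (Theorem 4.3). The case $k=0$ is the recognition problem of [3].

Section 2 compares the bounds, and Section 3 treats strong-matchings. Section 4 contains the hardness results, which also supply the extremal examples for Section 2.

## 2 A two-sided comparison of upper bounds for the k-RIS problem

We begin with two standard facts. First, $L_\lambda$ is affine in each coordinate. So any $x\in[0,1]^n$ can be rounded, one coordinate at a time, without decreasing $L_\lambda$, and

$$V(LRIP_\lambda)=\max_{x\in[0,1]^n}L_\lambda(x).\tag{5}$$

The second is the primal description of a Lagrangian dual [8].

**Lemma 2.1** *$V(DLIP)$ is the maximum of $\mathbb E|X|$ over all random vectors $X\in\{0,1\}^n$ such that $\sum_{v\in N(u)}\mathbb E[X_uX_v]=k\,\mathbb E[X_u]$ for every $u$.*

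**Proof.** This is the dual of the linear program $\min\{t: t\ge L_\lambda(x)\text{ for all }x\in\{0,1\}^n\}$ in the variables $t,\lambda$. □

### 2.1 The main inequalities

Lifting (1) to a matrix variable, as in [14], gives the semidefinite program

$$
\begin{array}{ll}
\sigma_k(G)=\max\ |x|&\\
\quad Y-xx^T\succeq0,\quad Y\ge0,\quad Y_{uu}=x_u&(u\in V),\\
\quad\sum_{v\in N(u)}Y_{uv}=kx_u&(u\in V),\\
\quad x_u+x_v-1\le Y_{uv}\le\min\{x_u,x_v\}&(uv\in E).
\end{array}\tag{6}
$$

Here $Y$ is symmetric. Feasible points satisfy $x_u\ge x_u^2$, so $x\in[0,1]^n$.

Now fix $\lambda\ge0$. Put $w_u=1+k\lambda_u$, and let $B_{uv}=(\lambda_u+\lambda_v)/2$ for $uv\in E$ and $B_{uv}=0$ otherwise. Then $L_\lambda(x)=w^Tx-x^TBx$. Let $c=c(\lambda)$ be the least nonnegative number such that $B+c\,\mathrm{Diag}(w)\succeq0$, and let $m=\max\{1,c\}$. Define the concave function

$$F_\lambda(x)=\frac1m\Big((m+c)\,w^Tx-x^T\big(B+c\,\mathrm{Diag}(w)\big)x\Big),\tag{7}$$

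and let $U(\lambda)$ be its maximum over $[0,1]^n$. Convexification by a diagonal shift goes back to Hammer and Rubin [11], and its connection with semidefinite relaxations is described in [20]. Finally, put

$$\bar\upsilon_k(G)=\max_{x\in[0,1]^n}f_k(x),\qquad
\rho(c)=\frac{(m+c)^2}{m}=\begin{cases}(1+c)^2&\text{if }c\le1,\\4c&\text{if }c\ge1.\end{cases}$$

**Theorem 2.2** *For every $k\ge0$ and every $\lambda\ge0$,*

$$V(IP)\le V(DLIP)\le\min\{\sigma_k(G),V(LRIP_\lambda)\},$$
$$\max\{\sigma_k(G),V(LRIP_\lambda)\}\le U(\lambda)\le\rho(c(\lambda))\,V(LRIP_\lambda).\tag{8}$$

*In particular,*

$$\max\{\sigma_k(G),V(QIP)\}\le\bar\upsilon_k(G)\le\min\Big\{\upsilon_k(G),\ 4\Big(\frac{k+\tau}{2k+\tau}\Big)^2V(QIP)\Big\}.\tag{9}$$

**Proof.** The inequalities $V(IP)\le V(DLIP)\le V(LRIP_\lambda)$ hold by weak duality and by definition. If $X$ is as in Lemma 2.1, then $(\mathbb EX,\mathbb EXX^T)$ is feasible in (6). Hence $V(DLIP)\le\sigma_k(G)$.

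For binary $x$ we have $F_\lambda(x)=w^Tx-x^TBx/m\ge L_\lambda(x)$, since $B\ge0$ and $m\ge1$. Thus $V(LRIP_\lambda)\le U(\lambda)$.

Let $(x,Y)$ be feasible in (6). The degree equations give $\langle B,Y\rangle=k\lambda^Tx$, and $\langle B,Y\rangle\ge0$. Therefore

$$|x|=w^Tx-\langle B,Y\rangle\le\frac1m\Big((m+c)\,w^Tx-\langle B+c\,\mathrm{Diag}(w),Y\rangle\Big)\le F_\lambda(x).$$

The last step uses $Y\succeq xx^T$. This proves $\sigma_k(G)\le U(\lambda)$.

For the converse inequality take $x\in[0,1]^n$. Then $x/(m+c)\in[0,1]^n$, and

$$L_\lambda\Big(\frac{x}{m+c}\Big)=\frac{(m+c)\,w^Tx-x^TBx}{(m+c)^2}\ge\frac{F_\lambda(x)}{\rho(c)}.\tag{10}$$

By (5), this completes the proof of (8).

At $\lambda=\lambda^*$ we have $w=\frac{2k+\tau}{k+\tau}\hat e$ and $B=\frac{A}{k+\tau}$. So $c=\frac{\tau}{2k+\tau}\le1$ and $F_{\lambda^*}=f_k$. This function agrees with $L_{\lambda^*}$ on binary vectors, and (9) follows. □

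The factors in (8) and (9) are optimal, by Theorems 4.5 and 4.4 respectively.

### 2.2 The original convex bound and regular graphs

The bound $\upsilon_k(G)$ omits the constraints $x_u\le1$. We can determine exactly how far it may exceed $V(QIP)$.

**Proposition 2.3** *For every $k\ge0$, the supremum of $\upsilon_k(G)/V(QIP)$ over all graphs with an edge is $\gamma_k=\max\{4,(k+1)^2/(2k+1)\}$. It equals $4$ for $k\le6$.*

**Proof.** Rescaling $x$ gives $\upsilon_k=\frac{k+\tau}{\tau}\upsilon_0$, as observed in [16]. Let $z\ge0$ maximize $f_0$. Then $z\le\hat e$, because $\partial f_0/\partial z_u<0$ when $z_u>1$. Optimality along the ray through $z$ gives $z^T(A/\tau+I)z=|z|=\upsilon_0$, so $z^TAz\le\tau\upsilon_0$. By (5), for $0\le\theta\le1$,

$$V(QIP)\ge L_{\lambda^*}(\theta z)\ge\frac{\tau\big((2k+\tau)\theta-\tau\theta^2\big)}{(k+\tau)^2}\,\upsilon_k.$$

If $k\le2\tau$, the choice $\theta=1/2$ gives $\upsilon_k\le4V(QIP)$.

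If $k>2\tau$ and $\tau\ge\sqrt2$, the choice $\theta=1$ bounds the ratio by

$$\frac{(k+\tau)^2}{2k\tau}\le\frac{k}{2\sqrt2}+\frac54.$$

This is less than $4$ for $k\le7$. For $k\ge8$ it is less than $\frac k2+\frac34\le\frac{(k+1)^2}{2k+1}$.

If $\tau<\sqrt2$, interlacing excludes an induced path on three vertices. So $G$ is a disjoint union of cliques, say $q$ of them. Then $\tau=1$ and $\upsilon_k=(k+1)q$, while a maximum independent set gives $V(QIP)\ge\frac{2k+1}{k+1}q$. Thus the ratio is at most $\gamma_k$ in all cases.

For one edge together with $q-1$ isolated vertices, $\upsilon_k=(k+1)q$ and $V(QIP)\le\frac{2k+1}{k+1}(q+1)$. As $q\to\infty$, this shows that the supremum is at least $(k+1)^2/(2k+1)$. Theorem 4.3 shows that it is at least $4$. □

In a regular graph the comparison can be reversed as far as the Lagrangian dual. The formula for $\upsilon_k$ below is from [4].

**Proposition 2.4** *Let $G$ be $\Delta$-regular and $0\le k\le\Delta$. Then*
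$$\bar\upsilon_k(G)=\upsilon_k(G)=n\,\frac{k+\tau}{\Delta+\tau}.$$
*If also $k\ge1$, then $\upsilon_k(G)\le(1+\tau/k)\,V(DLIP)$.*

**Proof.** The point $\frac{k+\tau}{\Delta+\tau}\hat e$ lies in the unit cube and is stationary for the concave function $f_k$. This gives the formula. Independent coordinates $X_u$ with mean $k/\Delta$ satisfy the conditions of Lemma 2.1. Hence $V(DLIP)\ge nk/\Delta\ge\frac{k}{k+\tau}\upsilon_k(G)$. □

The factor $1+\tau/k$ is also optimal, by Theorem 4.4.

### 2.3 The semidefinite bound and earlier bounds

**Proposition 2.5** *The number $\sigma_k(G)$ is at most each of the following.*

*(i) The value of the linear relaxation of (1).*

*(ii) The Cardoso–Rowlinson bound $\inf_{t>\tau}(k+t)\,\hat e^T(A+tI)^{-1}\hat e$.*

*(iii) The number $(1+k\mu)\max_{z\ge0}\{2|z|-z^T(C+I)z\}$. Here $C$ is any symmetric matrix supported on the edges of $G$ with $C+I\succeq0$, and $\mu$ is its largest entry.*

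**Proof.** Let $(x,Y)$ be feasible in (6). For (i), take $y_{uv}=Y_{uv}$. For $t\ge\tau$ we have

$$x^T(A+tI)x\le\langle A+tI,Y\rangle=(k+t)|x|.\tag{11}$$

For $t>\tau$, the Cauchy–Schwarz inequality gives $|x|^2\le x^T(A+tI)x\cdot\hat e^T(A+tI)^{-1}\hat e$, and (ii) follows.

Similarly, $x^T(C+I)x\le\langle C+I,Y\rangle\le(1+k\mu)|x|$. Taking $z=x/(1+k\mu)$ proves (iii). □

Luz and Schrijver [17] proved that the minimum over $C$ of the maximum in (iii) is the Lovász number $\vartheta(G)$. Since $\mu\le1$, we also get $\sigma_k(G)\le(k+1)\vartheta(G)$. We do not claim a general comparison with the bounds of [6] and [16].

**Example:** Let $k\ge1$ and $q\ge k+1$. Join every vertex of a clique $Q$ of order $q$ to every vertex of an independent set $S$ of order $q$. For $(x,Y)$ feasible in (6), put $a=\sum_{u\in S}x_u$ and $b=\sum_{u\in Q}x_u$. Summing the degree equations over $S$ and over $Q$ gives

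$$b^2\le\sum_{u,v\in Q}Y_{uv}=b+kb-ka.$$

Hence $k(a+b)\le(2k+1)b-b^2\le(2k+1)^2/4$. Since $G$ contains $K_{k+1}$,

$$k+1\le V(IP)\le\sigma_k(G)\le k+1+\frac1{4k}.$$

So $\lfloor\sigma_k(G)\rfloor$ is exact.

In contrast, $V(QIP)$, $\upsilon_k(G)$ and the bounds (ii) and (iii) are all at least $\alpha(G)=n/2$. The linear relaxation is also at least $n/2$: take $x=\hat e/2$, with $y=k/(2q)$ between $Q$ and $S$ and $y=0$ inside $Q$. □

**Remark.** The first two inequalities of (4) have no constant-factor converse for $k\ge1$. The example shows this for the second. For the first, $K_{q,q}$ with $q\ge k$ has $V(IP)=2k$ and $V(DLIP)\ge q$. To see the latter, apply Lemma 2.1, choosing all vertices with probability $k/(2q-k)$ and otherwise a uniformly random side.

**Remark.** Program (6) need not be strictly feasible. For computation, allow an error $\eta\in(0,1]$ in each degree equation. The feasible region is then bounded, and contains a ball of radius polynomial in $\eta/(n+k)$ around the point $x_u=\xi$, $Y_{uv}=\xi^2$ $(u\ne v)$, where $\xi=\eta/(2n+2k)$. Its value can therefore be approximated to any precision in polynomial time [9]. By the proof of Theorem 2.2, this value lies between $\sigma_k(G)$ and $U(\lambda)+\eta|\lambda|$ for every $\lambda\ge0$.

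## 3 Strong-matchings

For $k=1$ the semidefinite bound can be compared with the optimum itself. Let $H$ be the square of the line graph of $G$. Its independent sets are the strong-matchings of $G$ [2], so $V(IP)=2\alpha(H)$. We use the Motzkin–Straus inequality [18], which says that $y^T(A_H+I)y\ge|y|^2/\alpha(H)$ for all $y\ge0$.

**Theorem 3.1** *For $k=1$ we have $V(IP)\le\sigma_1(G)\le2(\tau+1)\,V(IP)$.*

**Proof.** Let $(x,Y)$ be optimal in (6), and put $y_e=Y_{uv}$ for $e=uv\in E$. Then $x_u=\sum_{e\ni u}y_e$ and $|y|=|x|/2$. Consequently

$$x^TAx=\sum_{e,e'\in E}y_ey_{e'}\,\#\{(u,v):u\in e,\ v\in e',\ uv\in E\}.$$

The count is positive whenever $e$ and $e'$ are equal or adjacent in $H$. With (11), this gives

$$\frac{|x|^2}{4\alpha(H)}\le y^T(A_H+I)y\le x^TAx\le(1+\tau)|x|.$$

Hence $|x|\le4(\tau+1)\alpha(H)$. □

Neither $V(QIP)$ nor $\upsilon_1(G)$ has a guarantee linear in $\tau$. For a star, both are at least $n-1=\tau^2$, while $V(IP)=2$.

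## 4 Computational complexity and sharpness

We say that it is *NP-hard to distinguish* (a) from (b) if a polynomial-time map sends satisfiable 3-CNF formulas to instances with property (a), and unsatisfiable formulas to instances with property (b). In particular, instances of both kinds then exist, with no complexity assumption.

Our reduction is modelled on Feige's reduction for maximum coverage [7], which Paccagnan and Gairing [19] adapted to convex congestion costs. In place of their partition systems we use an explicit quadratic form. The additional work is to realize this form by a simple regular graph whose least eigenvalue is known exactly.

### 4.1 Label cover

A *label cover instance* consists of a simple bipartite graph with classes $V_1,V_2$, finite sets $\Sigma,\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for every edge $uv$, where $u\in V_1$ and $v\in V_2$. A labeling assigns $a_u\in\Sigma$ to each $u\in V_1$ and $b_v\in\Gamma$ to each $v\in V_2$. It satisfies $uv$ if $\pi_{uv}(a_u)=b_v$. The *value* is the largest fraction of edges satisfied by a labeling.

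The next lemma is the usual hardness theorem for this problem, with the labels slightly adjusted.

**Lemma 4.1** *For all $\delta>0$ and $d_0$ there are integers $d_1,d_2\ge d_0$ and sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$, among instances with these properties:*

*(i) every vertex of $V_i$ has degree $d_i$, for $i=1,2$;*

*(ii) all fibres of all the maps $\pi_{uv}$ have size $|\Sigma|/|\Gamma|$;*

*(iii) two distinct labels of $\Sigma$ have equal images under every $\pi_{uv}$.*

**Proof.** Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. By [7, Proposition 2.1.2], for some $\varepsilon_0>0$ it is NP-hard to distinguish satisfiable formulas of this kind from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied.

Join each clause to its three variables. A variable is labeled by a truth value. A clause is labeled by a nonzero vector in $\{0,1\}^3$ giving the values of its literals, and $\pi_{uv}$ reads off the value of the variable. List each of the three vectors of weight one twice. There are now ten clause labels, and each literal is true under exactly five. The value of this instance is $1$ in the first case and at most $1-\varepsilon_0/3$ in the second.

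Take the $j$-fold product of the instance. Raz's parallel repetition theorem [21] bounds its value in the second case by $\gamma^j$, where $\gamma<1$ depends only on $\varepsilon_0$ and the label sets. The product has $d_1=3^j$ and $d_2=5^j$, and satisfies (ii) and (iii). Choose $j$ large enough. □

### 4.2 A gap theorem for regular graphs

**Theorem 4.2** *Let $\kappa\ge0$ be rational and let $0<\eta<1$. There are integers $\Delta$ and $\tau\ge1/\eta$, with $\kappa\tau$ an integer at most $\Delta$, for which the following holds. Among $\Delta$-regular graphs with least eigenvalue $-\tau$, and with $h=n\tau/(\Delta+\tau)$, it is NP-hard to distinguish*

*(Y) $G$ has a $\kappa\tau$-regular induced subgraph on $(1+\kappa)h$ vertices*

*from*

*(N) $z^TAz\ge\tau\big((1-\eta)|z|^2/h-\eta h\big)$ for every $z\in[0,1]^n$.*

**Proof.** Put $s=1+\kappa$ and fix an integer $K\ge2/\eta$. Apply Lemma 4.1 with $d_2\ge sK$ and $\delta=1/(s^2K^4)$. Define

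$$\beta=\frac{s(d_2-1)}{d_2-s},\qquad r=d_1(d_2-1+\beta),\qquad h_0=\frac{|V_1|}{s}.$$

Then

$$\beta\ge1,\qquad\beta d_1d_2=sr,\qquad r-d_1(d_2-1)=\frac{sr}{d_2}\le\frac rK.\tag{12}$$

In Steps 1 and 2, neighborhoods refer to the bipartite graph of the label cover instance.

*Step 1: a quadratic form.* For $x\in\mathbb R^{V_1\times\Sigma}$ define $\ell_u\in\mathbb R$ and $g_{uv}\in\mathbb R^\Gamma$ by

$$\ell_u=\sum_{a\in\Sigma}x_{u,a},\qquad g_{uv}(b)=\sum_{a:\,\pi_{uv}(a)=b}x_{u,a}.$$

Consider the positive semidefinite forms

$$\Phi_1(x)=\sum_{v\in V_2}\ \sum_{\{u,u'\}\subseteq N(v)}\|g_{uv}-g_{u'v}\|^2,\qquad
\Phi_2(x)=\sum_{v\in V_2}\Big(\sum_{u\in N(v)}\ell_u\Big)^2.$$

Let $M$ be the symmetric matrix of $\Phi_1+\beta\Phi_2$. Writing $[\,\cdot\,]$ for an indicator, its entries are

$$M_{(u,a),(u',a')}=\sum_{v\in N(u)\cap N(u')}\Big(\beta+\big(d_2[u=u']-1\big)\big[\pi_{uv}(a)=\pi_{u'v}(a')\big]\Big).$$

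They are nonnegative, and all diagonal entries equal $r$. By Lemma 4.1(iii), $M$ is singular. Thus $W=M-rI$ is nonnegative, has zero diagonal, and has least eigenvalue $-r$.

Suppose that all $\ell_u$ equal one number $\ell$, and that $g_{uv}$ depends only on $v$. Then $\Phi_1(x)=0$, so $x$ is in the kernel of the matrix of $\Phi_1$. Hence

$$Mx=\beta d_1d_2\,\ell\,\hat e=sr\ell\,\hat e.\tag{13}$$

By Lemma 4.1(ii) this applies to $x=\hat e$. So every row of $M$ has sum $\omega=sr|\Sigma|$.

If the instance has value $1$, take a labeling that satisfies all edges, and put $T=\{(u,a_u):u\in V_1\}$. Then (13) applies, with $\ell=1$, to the characteristic vector of $T$. Therefore every row of the principal submatrix of $W$ on $T$ has sum $\kappa r$.

*Step 2: instances of small value.* We claim that if the value is at most $\delta$, then

$$x^TWx\ge r\Big(\Big(1-\frac1K\Big)\frac{|x|^2}{h_0}-\frac{|x|}{K}-\frac{h_0}{K}\Big)\qquad\text{for all }x\in[0,1]^{V_1\times\Sigma}.\tag{14}$$

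It suffices to prove this for binary $x$. Indeed, independent rounding preserves the left side in expectation, because $W$ has zero diagonal, and the right side is convex in $x$.

So let $x$ be binary. It selects a list of $\ell_u$ labels at each $u$. Call an ordered triple $(v,u,u')$, with $u\ne u'$ in $N(v)$, *agreeing* if the supports of $g_{uv}$ and $g_{u'v}$ meet. These vectors are nonnegative and integral, so

$$\|g_{uv}-g_{u'v}\|^2\ge\|g_{uv}-g_{u'v}\|_1=\ell_u+\ell_{u'}-2\sum_b\min\{g_{uv}(b),g_{u'v}(b)\}.$$

Summing, we obtain

$$\Phi_1(x)\ge d_1(d_2-1)|x|-\sum_{(v,u,u')\text{ agreeing}}\min\{\ell_u,\ell_{u'}\}.$$

If $\max\{\ell_u,\ell_{u'}\}>K$, then $\min\{\ell_u,\ell_{u'}\}\le\ell_u\ell_{u'}/K$. Such triples contribute at most $\Phi_2(x)/K$ to the last sum.

To count the other agreeing triples, choose $a_u$ uniformly from the list at $u$, independently for different $u$, and arbitrarily if the list is empty. Each of these triples has $\pi_{uv}(a_u)=\pi_{u'v}(a_{u'})$ with probability at least $K^{-2}$.

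For a fixed choice of the $a_u$, let $n_v(b)$ count the $u\in N(v)$ with $\pi_{uv}(a_u)=b$. The number of triples with $\pi_{uv}(a_u)=\pi_{u'v}(a_{u'})$ is at most

$$\sum_v\sum_bn_v(b)^2\le d_2\sum_v\max_bn_v(b)\le\delta d_1d_2|V_1|.$$

The last inequality holds because labeling each $v$ by a maximizing $b$ satisfies $\sum_v\max_bn_v(b)$ of the $d_1|V_1|$ edges. So there are at most $K^2\delta d_1d_2|V_1|$ agreeing triples with both lists of size at most $K$. By (12), they contribute at most

$$K^3\delta d_1d_2|V_1|\le K^3\delta s^2rh_0=\frac{rh_0}{K}.$$

Finally, the Cauchy–Schwarz inequality and $d_1|V_1|=d_2|V_2|$ give

$$\beta\Phi_2(x)\ge\beta\,\frac{d_1^2|x|^2}{|V_2|}=\frac{r|x|^2}{h_0}.$$

Now $x^TWx=\Phi_1(x)+\beta\Phi_2(x)-r|x|$ and $\beta-1/K\ge\beta(1-1/K)$. Combining the estimates with the last part of (12) proves (14).

*Step 3: a simple graph.* Multiply $M$, $W$, $r$ and $\omega$ by the denominator of $\beta$. Then $W$ is an integer matrix, and $r$, $sr$ and $\omega$ are integers. The properties of $W$ and $T$ in Step 1 and inequality (14) are preserved. Put $t=2\omega K$ and fix a prime $p\ge t\omega$. These are constants depending only on $\kappa$ and $\eta$.

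We use the classical net graphs of the affine plane $\mathbb F_p^2$. For $i\in\mathbb F_p$, let $P_i$ be the orthogonal projection onto the functions that are constant on each line of slope $i$. For $0\le j\le p$ put

$$R_j=\sum_{i=0}^{j-1}(pP_i-I).$$

This is a symmetric $0/1$ matrix with row sums $j(p-1)$, and $R_0=0$. Lines of different slopes meet in one point, so $P_iP_{i'}=J/p^2$ for $i\ne i'$. On $\hat e^\perp$ the $P_i$ are therefore mutually orthogonal projections, and the eigenvalues of $R_j$ there lie in $\{-j,p-j\}$. Thus $\|R_j-j(p-1)J/p^2\|\le p$.

Let $A$ be the block matrix whose $(i,i')$ block is $R_{tW_{ii'}}$, for $i,i'\in V_1\times\Sigma$. This is defined because $tW_{ii'}\le t\omega\le p$. It is the adjacency matrix of a simple graph $G$, constructible in polynomial time. The graph has $n=p^2|V_1||\Sigma|$ vertices and is regular of degree $\Delta=t(p-1)(\omega-r)$.

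Put $\tau=t(p-1)r$, and write

$$A=t(p-1)\,W\otimes\frac{J}{p^2}+Z.$$

The symmetric matrix $Z$ annihilates all vectors that are constant on blocks. Each of its block rows has at most $\omega$ nonzero blocks, each of norm at most $p$. Hence

$$\|Z\|\le\omega p\le2\omega(p-1)\le\tau/K.$$

On block-constant vectors $A$ acts as $t(p-1)W$, and on their orthogonal complement it acts as $Z$. So its least eigenvalue is exactly $-\tau$. Moreover $\tau\ge K\ge1/\eta$, the number $\kappa\tau$ is an integer at most $\Delta$, and $h=nr/\omega=p^2h_0$.

If the instance has value $1$, the blocks indexed by $T$ contain $p^2|V_1|=sh$ vertices. They induce a regular subgraph of degree $t(p-1)\kappa r=\kappa\tau$. This is (Y).

If the value is at most $\delta$, take $z\in[0,1]^n$ and let $x$ be its vector of block averages. Then $|z|=p^2|x|$ and $\|z\|^2\le|z|$. By (14),

$$z^TAz\ge t(p-1)p^2\,x^TWx-\frac\tau K|z|\ge\tau\Big(\Big(1-\frac1K\Big)\frac{|z|^2}{h}-\frac{2|z|}{K}-\frac hK\Big).$$

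Since $2|z|\le|z|^2/h+h$ and $2/K\le\eta$, we obtain (N). □

### 4.3 Consequences for the bounds

**Theorem 4.3** *Fix $k\ge0$ and $\varepsilon>0$. Among regular graphs of a suitable fixed degree, it is NP-hard to distinguish*

*(a) $V(IP)=V(DLIP)=\sigma_k(G)=V(QIP)=\upsilon_k(G)$*

*from*

*(b) $V(DLIP)\le\varepsilon\,\upsilon_k(G)$ and $V(QIP)\le(\tfrac14+\varepsilon)\,\upsilon_k(G)$.*

**Proof.** Take $G$ from Theorem 4.2 with $\kappa=0$ and small $\eta$. Replace each vertex by a clique of order $k+1$ and each edge by a complete bipartite graph. The resulting graph $G'$ has adjacency matrix $A'=(A+I)\otimes J_{k+1}-I$. Its degree $\Delta'\ge k$ and its least eigenvalue $-\tau'$ satisfy

$$k+\tau'=(k+1)\tau,\qquad\Delta'+\tau'=(k+1)(\Delta+\tau).$$

By Proposition 2.4, $\upsilon:=\upsilon_k(G')=(k+1)h$.

In case (Y), an independent set of size $h$ in $G$ yields a $k$-regular induced subgraph of $G'$ on $\upsilon$ vertices. Theorem 2.2 then gives (a).

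In case (N), let $x$ be a binary vector on $G'$, and let $z$ be its vector of averages over the cliques. Then

$$x^TA'x\ge(k+1)^2z^TAz\ge(k+\tau')\big((1-\eta)|x|^2/\upsilon-\eta\upsilon\big).$$

Also $k/(k+\tau')\le1/\tau\le\eta$. For $b>0$, and with $\lambda^*$ taken in $G'$, it follows that

$$L_{b\lambda^*}(x)\le(1+b\eta)|x|-b(1-\eta)\frac{|x|^2}{\upsilon}+b\eta\upsilon\le\Big(\frac{(1+b\eta)^2}{4b(1-\eta)}+b\eta\Big)\upsilon.$$

Take $b=1$ for $(QIP)$ and $b=\eta^{-1/2}$ for $(DLIP)$. As $\eta\to0$, the factor tends to $1/4$ and to $0$, respectively. So (b) holds for small $\eta$. □

Consequently, unless P = NP, for no fixed $k$ and $\varepsilon>0$ is there a polynomial-time computable upper bound on $V(IP)$ that is always at most $(4-\varepsilon)V(QIP)$. By Theorem 2.2, the bound $\bar\upsilon_k(G)$ achieves the factor $4$.

For the next two results we record a consequence of (N). For every $k\ge0$ and $b>0$, the multiplier $\lambda=(b/\tau)\hat e$ gives $L_\lambda(x)=(1+bk/\tau)|x|-(b/\tau)x^TAx$. Using (N) and maximizing over $|x|$, we get

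$$V(LRIP_\lambda)\le\Big(\frac{(1+bk/\tau)^2}{4b(1-\eta)}+b\eta\Big)h.\tag{15}$$

**Theorem 4.4** *Let $\kappa\ge0$ be rational and let $\varepsilon>0$. There are integers $k,\tau,\Delta$ with $k=\kappa\tau\le\Delta$ for which the following holds. Among $\Delta$-regular graphs with least eigenvalue $-\tau$, it is NP-hard to distinguish $V(IP)=\upsilon_k(G)$ from*

$$V(QIP)\le\Big(\frac{(2k+\tau)^2}{4(k+\tau)^2}+\varepsilon\Big)\upsilon_k(G)\quad\text{and}\quad V(DLIP)\le\Big(\frac{k}{k+\tau}+\varepsilon\Big)\upsilon_k(G).$$

*In particular, the factors in (9) and in Proposition 2.4 cannot be lowered for any rational value of $k/\tau$ to which they apply.*

**Proof.** Use Theorem 4.2 with $k=\kappa\tau$. By Proposition 2.4, $\bar\upsilon_k=\upsilon_k=(1+\kappa)h$. Thus (Y) gives $V(IP)=\upsilon_k$.

In case (N), apply (15). The multiplier $\lambda^*$ corresponds to $b=1/(1+\kappa)$, for which the factor in (15) tends to $(1+2\kappa)^2/(4(1+\kappa))$ as $\eta\to0$. For the dual, take $b=1/\kappa$ if $\kappa>0$, and $b=\eta^{-1/2}$ if $\kappa=0$. The factor then tends to $\kappa$. Dividing by $1+\kappa$ gives both estimates. □

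We can now prove the conjecture of [1]. An algorithm *approximates within $\gamma$* if it finds a feasible solution with at least $1/\gamma$ times the optimal value. The hardness statements below hold even for estimating the optimal value.

**Theorem 4.5** *Fix $k\ge0$ and $\varepsilon>0$.*

*(i) Problem $(QIP)$ can be approximated within $4+\varepsilon$ in polynomial time, and is NP-hard to approximate within $4-\varepsilon$.*

*(ii) Fix a rational $c_0>0$. On inputs $(G,\lambda)$ with rational $\lambda\ge0$ and $c(\lambda)\le c_0$, problem $(LRIP_\lambda)$ can be approximated within $\rho(c_0)$ in polynomial time, and is NP-hard to approximate within $\rho(c_0)-\varepsilon$.*

*(iii) The value $V(DLIP)$ is NP-hard to approximate within any constant factor.*

*Each hardness statement holds for regular graphs of bounded degree, where the bound depends on the fixed parameters.*

**Proof.** We first give the algorithms. The proof of (8) uses only $B+c\,\mathrm{Diag}(w)\succeq0$, so we may replace $c(\lambda)$ by $c_0$ in (7). Then $F_\lambda$ is a rational concave quadratic function, and a maximizer $x$ over the unit cube can be found in polynomial time [12]. Round $x/(m+c_0)$ one coordinate at a time, as for (5). By (10), the result has value at least $V(LRIP_\lambda)/\rho(c_0)$.

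For $(QIP)$, choose a rational $\tau'\ge\tau$ and put $\lambda'=\hat e/(k+\tau')$. Then $c(\lambda')=\tau/(2k+\tau')\le1$, so the preceding algorithm has factor $4$ for $\lambda'$. On the unit cube,

$$|L_{\lambda'}-L_{\lambda^*}|\le(\tau'-\tau)(kn+n^2).$$

Since $V(QIP)\ge1$, computing $\tau'$ to inverse polynomial precision gives the factor $4+\varepsilon$.

The hardness in (i) and (iii) follows from Theorem 4.3.

For (ii), apply Theorem 4.2 with $\kappa=\max\{0,(1-c_0)/(2c_0)\}$, and put $\lambda=(c_0/\tau)\hat e$. Then $c(\lambda)=c_0/(1+kc_0/\tau)\le c_0$. In case (Y), the characteristic vector of the regular induced subgraph gives

$$V(LRIP_\lambda)\ge(1+\kappa)(1-c_0\kappa)\,h=\frac{\rho(c_0)}{4c_0}\,h.$$

In case (N), use (15) with $b=c_0$ and $k/\tau\le k\eta$. As $\eta\to0$, it gives $V(LRIP_\lambda)\le(1+o(1))\,h/(4c_0)$. The ratio of the two estimates tends to $\rho(c_0)$. □

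The graphs in case (N) of the last proof also show that the factor in (8) is optimal. There $c(\lambda)\to c_0$ as $\eta\to0$. The first two terms of (7), evaluated at the constant vector $x$ with $|x|=(1+\kappa)h$, give $U(\lambda)\ge(1-o(1))\rho(c_0)h/(4c_0)$. Hence $U(\lambda)/V(LRIP_\lambda)\to\rho(c_0)$.
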